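\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\dmd}[1]{\langle #1\rangle}

\title{A Data Complexity Dichotomy for the Alternation-Free $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for every fixed TBox and query concept of the alternation-free modal $\mu$-calculus (without converse, nominals or counting), instance checking is in P or coNP-complete in the size of the ABox. This logic contains PDL and CTL. Likewise, consistency of an ABox w.r.t.\ such a TBox is in P or NP-complete, and, assuming $\mathrm{P}\neq\mathrm{NP}$, one can decide from the TBox which case holds. In general these are not finite-domain constraint satisfaction problems. We derive the results from a dichotomy for a class of constraints on vectors of rationals, with one algorithm for all its tractable cases.
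\end{abstract}

\section{Introduction}

Propositional dynamic logic (PDL)~\cite{FL79} and the modal $\mu$-calculus~\cite{Kozen83} were designed for reasoning about programs. They also serve as description logics with recursive concepts~\cite{GL97}. The alternation-free fragment of the $\mu$-calculus allows least and greatest fixpoints as long as they do not depend on each other mutually. It contains both PDL and CTL, and tableaux with global caching extend to it~\cite{HSE16}.

Nguyen and Sza{\l}as~\cite{NS09} extended Pratt's procedure~\cite{Pratt80} to ABoxes and showed that instance checking in PDL is coNP-complete in data complexity. Bednarczyk~\cite{Bednarczyk24} determined the data complexity of satisfiability for richer logics with path expressions. Such results describe the hardest TBoxes of a logic. In an application the TBox and the query are given, and one wants to know whether \emph{they} can be evaluated efficiently.

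Lutz and Wolter~\cite{LW17} and Bienvenu et al.~\cite{BCLW14} studied this question for $\mathcal{ALC}$. They showed that it amounts to classifying constraint satisfaction problems (CSPs) over finite domains. The theorem of Bulatov~\cite{Bulatov17} and Zhuk~\cite{Zhuk20} therefore gives a dichotomy between P and coNP-completeness (see also~\cite{FKL19}). The same approach works for PDL, since an eventuality $\dmd{\alpha^*}\varphi$ can be fulfilled outside the ABox.

It fails once a least fixpoint passes through a box. The formula $\mu X.[\sigma]X$ already forbids cycles in the ABox, which no finite-domain CSP can do. In general one has to choose, for each individual, both a type and a vector of ranks, and the types determine which ranks are compared. The closest classifications over infinite domains are those of Bodirsky and K\'ara~\cite{BK10}, for single rationals, and of Bodirsky et al.~\cite{BJMMS}, for first-order expansions of powers of $(\QQ,<)$ and of the basic interval relations. Bodirsky and Grzywaczyk~\cite{BG26} study fixpoint definability when a value consists of a colour and one rational. These results do not cover the present problems. Here the vectors have arbitrary and varying dimension, and neither the types nor the single coordinates need be expressible by the constraints.

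In this paper we prove the dichotomy for the alternation-free $\mu$-calculus without converse, nominals or counting. For every fixed TBox, ABox consistency is in P or NP-complete, according to a decidable criterion. For every fixed TBox and query concept, instance checking is in P or coNP-complete. Both results follow from a dichotomy for a class of infinite structures that we call rank templates.

The algorithm combines three known ingredients: the finite-domain algorithm, arc consistency on a finite sample~\cite{BMT13}, and recursion on non-linked parts of the instance, in the spirit of Zhuk's irreducibility test~\cite{Zhuk20}. The main work is to show that they suffice. We prove that whenever the algorithm accepts, every ``generic'' choice of types can be given ranks. The proof uses the absorption theory of Barto and Kozik~\cite{BK12} and random compositions of polymorphisms, which were applied to CSPs in~\cite{KS09,BR16}. Hardness rests on a theorem of Barto and Pinsker~\cite{BP20} and on the Ramsey method of~\cite{BP11}.

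Sections~\ref{sec:logic} and~\ref{sec:problems} introduce the logic and the problems. Section~\ref{sec:schemes} replaces models by markings of the ABox, and Section~\ref{sec:templates} turns markings into solutions of a CSP. Section~\ref{sec:procedure} gives the decision procedure and the dichotomies, and Section~\ref{sec:conclusions} concludes. The hardness proof and the correctness proof of the procedure are in the appendices.

\section{The Alternation-Free $\mu$-Calculus}\label{sec:logic}

Let $p$ range over propositions, $\sigma$ over atomic programs and $X$ over fixpoint variables. Formulas in negation normal form are given by
\[
\varphi ::= \top\mid\bot\mid p\mid\lnot p\mid X\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\dmd{\sigma}\varphi\mid[\sigma]\varphi\mid\mu X.\varphi\mid\nu X.\varphi
\]
and have their usual meaning in Kripke models. A formula is \emph{alternation-free} if no variable bound by $\mu$ occurs free in a subformula $\nu Y.\psi$, and no variable bound by $\nu$ occurs free in a subformula $\mu Y.\psi$. From now on, formulas are closed and alternation-free. Up to equivalence, they are closed under negation. Satisfiability w.r.t.\ finitely many global assumptions is decidable~\cite{SE89}.

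An \emph{equation system} has a finite set $K$ of \emph{names}, partitioned into a sequence of \emph{classes}, each marked $\mu$ or $\nu$. Every name $q$ has a definition $\Delta(q)$. This is a positive Boolean combination of literals and of atoms $\dmd{\sigma}q'$ and $[\sigma]q'$, where $q'$ lies in the class of $q$ or in an earlier one. The classes are interpreted in order, as simultaneous least or greatest fixpoints. Given finitely many formulas, one can compute a system in which each of them is equivalent to a name. This is the standard translation into weak alternating automata~\cite{KVW00}.

\section{The Problems Considered}\label{sec:problems}

A \emph{TBox} $\Gamma$ is a finite set of formulas. As usual for data complexity, an \emph{ABox} $\mA$ is a nonempty finite set of assertions $a:p$ and $\sigma(a,b)$ about individuals $a,b$. A \emph{model} of $(\mA,\Gamma)$ is a Kripke model that interprets individuals by states, satisfies the assertions, and satisfies $\Gamma$ at every state. We study two problems whose only input is $\mA$.
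\begin{enumerate}
\item \emph{Consistency w.r.t.\ $\Gamma$}: does $(\mA,\Gamma)$ have a model?
\item \emph{Instance checking for $(\Gamma,\varphi,a)$}: does $a$ satisfy $\varphi$ in every model of $(\mA,\Gamma)$?
\end{enumerate}
Propositions and programs that occur neither in $\Gamma$ nor in $\varphi$ are irrelevant and are ignored.

\section{Ranking Schemes}\label{sec:schemes}

A \emph{ranking scheme} consists of finite sets of names $K$, programs $\Pi$ and \emph{labels}, together with a set of \emph{options} for every label. An option is a triple $(O,D,T)$ with $O\subseteq K$, $D\subseteq\Pi\times K$ and $T\subseteq O\times D$. We call these its offers, demands and dependencies.

Consider a finite graph whose nodes carry labels and whose edges carry programs. A \emph{marking} gives every node $a$ an option $(O_a,D_a,T_a)$ of its label. Its \emph{graph of traces} has an edge from $(a,q)$ to $(b,q')$ whenever $(q,(\sigma,q'))\in T_a$ and $\sigma(a,b)$. Borrowing terminology from~\cite{NS09}, we call a marking \emph{consistent} if it satisfies:
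\begin{description}
\item[local consistency:] if $\sigma(a,b)$ and $(\sigma,q')\in D_a$, then $q'\in O_b$;
\item[global consistency:] the graph of traces is acyclic.
\end{description}
The \emph{marking problem} of the scheme asks whether a given graph has a consistent marking. It is in NP.

Given $\Gamma$, take an equation system with a name $q_0$ for $\bigwedge\Gamma$. Labels are sets of propositions, so an ABox is a labelled graph. A triple $(O,D,T)$ is an option of the label $\ell$ if $q_0\in O$ and some valuation that makes $\ell$ true makes $\Delta(q)$ true for every $q\in O$, with the modal atoms of $\Delta(q)$ read as follows:
\begin{itemize}
\item $\dmd{\sigma}q'$ is true iff $\{q'\}\cup\{q''\mid(\sigma,q'')\in D\}$ is satisfiable w.r.t.\ $\Gamma$;
\item $[\sigma]q'$ is true iff $(\sigma,q')\in D$ and, if $q$ and $q'$ lie in the same $\mu$-class, also $(q,(\sigma,q'))\in T$.
\end{itemize}
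This scheme is computable from $\Gamma$.

\begin{theorem}\label{thm:scheme}
An ABox $\mA$ is consistent w.r.t.\ $\Gamma$ iff it has a consistent marking. Moreover, an individual $a$ satisfies a name $q$ in some model of $(\mA,\Gamma)$ iff $q\in O_a$ in some consistent marking.
\end{theorem}

\begin{proof}
Given a model, let $O_a$ contain the names true at $a$, and let $D_a$ contain the pairs $(\sigma,q')$ such that $[\sigma]q'$ is true at $a$. Put $(q,(\sigma,q'))\in O_a\times D_a$ into $T_a$ if $q,q'$ lie in the same $\mu$-class and every $\sigma$-successor of $a$ enters $q'$ at an earlier stage of the fixpoint iteration than $a$ enters $q$. These triples are options and are locally consistent. Stages decrease along traces, as with the signatures of~\cite{SE89}, so there is no cycle.

Conversely, take a consistent marking. Make the individuals distinct states, with the edges of $\mA$ and the valuations that witness their options. For every atom $\dmd{\sigma}q'$ read as true at $a$, add a $\sigma$-edge from $a$ to a witnessing state in a fresh model of $\Gamma$. Truth inside the added models does not change. We show by induction on classes that $a$ satisfies every $q\in O_a$. For a $\nu$-class, adding $\{a\mid q\in O_a\}$ to the extension of each name $q$ gives a post-fixed point, by local consistency. For a $\mu$-class, use a further induction along the graph of traces: each atom of $\Delta(q)$ read as true at $a$ then holds at $a$. As $q_0\in O_a$ for all $a$, we have a model of $(\mA,\Gamma)$.\qed
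\end{proof}

\begin{example}
Let $\Gamma=\{\mu X.([\sigma]X\lor[\sigma']X)\}$. An ABox is consistent iff its individuals can be ordered so that each lies above all its $\sigma$-successors or above all its $\sigma'$-successors. This can be checked greedily. It is not the CSP of a finite structure: all transitive tournaments with edges of both kinds are consistent, but a node with both loops is not.

Now let $\Gamma=\{\mu X.[\sigma](p\lor X),\ \mu X.[\sigma](\lnot p\lor X)\}$. A digraph is consistent iff its nodes can be partitioned into two sets that induce acyclic subgraphs. This problem is NP-complete~\cite{BFJKM04}.
\end{example}

\section{Rank Templates}\label{sec:templates}

Fix a finite set $K$ with a distinguished element $*$. A \emph{colour} is a subset of $K$ containing $*$. A \emph{vector} over a linear order is a map $x$ from a colour $\col(x)$ into that order. Its values are its \emph{entries}. We write $x\le y$ if $\col(y)\subseteq\col(x)$ and $x(q)\le y(q)$ for all $q\in\col(y)$. We write $x<y$ if all these inequalities are strict.

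A relation on vectors is \emph{closed} if it is a finite union of relations, each given by fixing the colours and imposing a conjunction of non-strict inequalities between entries. Such a relation makes sense over every linear order, and is preserved when a non-decreasing map is applied to all entries.

A \emph{rank template} $\PP$ is the structure on all vectors over $\QQ$ with the relations $\le$, $<$ and finitely many closed relations $R_1,\dots,R_l$. The problem $\CSP(\PP)$ asks whether a conjunction of atomic formulas is satisfiable in $\PP$. A \emph{dense restriction} $\PP^\circ$ replaces each $R_i$ by a topologically dense subset that has a primitive positive definition in $\PP$. In particular, $\PP$ is a dense restriction of itself. All these CSPs are in NP, since only the relative order of entries matters.

Given a ranking scheme, add a new name $*$ to $K$ and to every set of offers. For a label $\ell$, let $W_\ell(v,(u_\sigma)_{\sigma\in\Pi})$ hold iff some option $(O,D,T)$ of $\ell$ satisfies:
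\begin{itemize}
\item $\col(v)\subseteq O$, and $q'\in\col(u_\sigma)$ for all $(\sigma,q')\in D$;
\item $u_\sigma(q')\le v(q)$ for all $(q,(\sigma,q'))\in T$ with $q\in\col(v)$.
\end{itemize}
This relation is closed. It remains true when $v$ increases or some $u_\sigma$ decreases. Let $\PP$ be the rank template with the relations $W_\ell$. Making the inequalities strict gives the relations $\exists v'\,(v'<v\land W_\ell(v',(u_\sigma)))$, which form a dense restriction $\PP^\circ$.

\begin{lemma}\label{lem:reductions}
The marking problem reduces in polynomial time to $\CSP(\PP)$. An instance of $\CSP(\PP^\circ)$ can, in polynomial time, be rejected or reduced to the marking problem.
\end{lemma}

\begin{proof}
Given a labelled graph, impose $W_\ell(v_a,(u_{a,\sigma}))$ for each node $a$ with label $\ell$, and $v_b<u_{a,\sigma}$ for each edge $\sigma(a,b)$. The options that witness a solution are locally consistent. Every node $(a,q)$ on a cycle of traces has an incoming edge, so $q\in\col(v_a)$. The numbers $v_a(q)$ would decrease around the cycle, so no cycle exists. Conversely, given a consistent marking, let $v_a(q)$ be the length of a longest trace from $(a,q)$, for $q\in O_a$. For $(\sigma,q')\in D_a$ and for $q'=*$, let $u_{a,\sigma}(q')=\max(\{0\}\cup\{1+v_b(q')\mid\sigma(a,b)\})$. This is a solution in non-negative integers.

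Now take an instance of $\CSP(\PP^\circ)$, and view its constraints $x\le y$ and $x<y$ as arcs from $x$ to $y$. Reject if a cycle contains a strict arc. Otherwise make each of the other constraints a node with the corresponding label. Put $\sigma(a,b)$ if a possibly empty path leads from the $v$-variable of $b$ to the $u_\sigma$-variable of $a$. A solution gives a consistent marking as above.

Conversely, take the integer vectors obtained from a consistent marking. Give a variable $x$ the least upper bound of the constant vector $-1$ of colour $K$ and of all $v_b$ whose variable has a path to $x$. Add $\varepsilon n_x$ to its entries, where $n_x$ is the largest number of strict arcs on a path to $x$, and $\varepsilon>0$ satisfies $\varepsilon n_x<1$ for all $x$. All arcs are then satisfied. The $v$-variable of $a$ is at least $v_a$ and its $u_\sigma$-variable is strictly below $u_{a,\sigma}$, so the other constraints hold too.\qed
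\end{proof}

We next define the boundary between the easy and the hard templates. A \emph{lattice term} is a function built from variables by $\min$ and $\max$. An $n$-ary \emph{block operation} $f$ assigns to each tuple $\bar d$ of $n$ colours a colour $\underline f(\bar d)$. To each $q\in\underline f(\bar d)$ it assigns a \emph{block} $\delta_{\bar d,q}\in\NN$ and a lattice term $\lambda_{\bar d,q}$ in the entries of $n$ vectors of colours $\bar d$. On such vectors it returns the vector
\[
f(\bar x)(q)=(\delta_{\bar d,q},\lambda_{\bar d,q}(\bar x))
\]
over the lexicographic order $\NN\times\QQ$. We regard this order as embedded in $\QQ$ whenever necessary. We call $\underline f$ the \emph{colour map} of $f$. We write $f\approx g$ if $f$ and $g$ differ only by an order-preserving renumbering of blocks. Up to $\approx$, there are finitely many block operations of each arity.

The following observation is used throughout. When a lattice term is evaluated in $\NN\times\QQ$, the block of the result depends only on the blocks of the arguments. Its second component is a lattice term in the arguments from that block. In particular, compositions of block operations are block operations, with pairs of blocks as the new blocks.

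A \emph{block polymorphism} of $\PP$ is a block operation that preserves $\le,R_1,\dots,R_l$. It also preserves $<$, because lattice terms commute with adding a constant. The unary block polymorphisms form a finite monoid modulo $\approx$. Fix an idempotent $e$ in its minimal ideal. The elements $e\circ u\circ e$ then form a group $\mathcal H$ with identity $e$. Let $A$ be the range of $\underline e$.

\begin{definition}
The template $\PP$ is \emph{tame} if it has a $6$-ary block polymorphism $s$ with $s\approx e\circ s\circ(e,\dots,e)$ and $s(x,\dots,x)\approx e(x)$ such that:
\begin{enumerate}
\item[(i)] $\underline s(x,y,x,z,y,z)=\underline s(y,x,z,x,z,y)$ for all $x,y,z\in A$;
\item[(ii)] for all $d\in A$ and $q\in d$, the term $\lambda_{(d,\dots,d),q}$ of $s$, evaluated on constant vectors with values $t_1,\dots,t_6$, is not a projection as a function of $t_1,\dots,t_6$.
\end{enumerate}
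\end{definition}

Whether a block operation is a polymorphism can be checked on finitely many order types. Hence $e$ can be computed and tameness is decidable.

\begin{theorem}\label{thm:hard}
If a rank template $\PP$ is not tame, then $\CSP(\PP^\circ)$ is NP-complete for every dense restriction $\PP^\circ$.
\end{theorem}

The proof is in Appendix~\ref{app:blocks}.

\section{A Decision Procedure and the Dichotomies}\label{sec:procedure}

\subsection{Solving Tame Templates}

Let $s$ witness that $\PP$ is tame, and let $\mathbf A=(A;\underline s)$. This algebra is idempotent. A \emph{subuniverse} of a power of $\mathbf A$ is a subset closed under $\underline s$.

A \emph{pair} is a constraint $\rho$ on two variables $(x,y)$ saying that $x\le y$ and $\col(x)=\col(y)$. This relation is closed and is preserved by block polymorphisms. The algorithm works on \emph{instances} consisting of:
\begin{itemize}
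\item a set $V$ of variables, each occurring in some constraint;
\item constraints $C$, each of which is a pair or uses one of $\le,R_1,\dots,R_l$;
\item for each $C$ with variables $V_C$, a subuniverse $\Lambda_C$ of $\mathbf A^{V_C}$ whose members are colourings of assignments that satisfy $C$;
\item a set $E$ of pairs.
\end{itemize}
Let $\Sigma$ be the set of \emph{colourings} $c:V\to A$ whose restriction to each $V_C$ lies in $\Lambda_C$. A \emph{weak solution} satisfies all constraints and has its colouring in $\Sigma$. Every $c\in\Sigma$ has a weak solution, with all entries $0$. A \emph{solution} is a weak solution that is \emph{strict} on $E$, that is, $x<y$ for every pair $(x,y)\in E$.

An input of $\CSP(\PP)$ becomes such an instance as follows. Replace $x<y$ by $x\le x'$ and a pair $(x',y)\in E$, with $x'$ fresh, and take each $\Lambda_C$ as large as possible. Restricting colours to $A$ loses nothing, since $e$ can be applied to any solution.

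We write $c(\rho)$ for the common colour of the variables of a pair, and $\Sigma_C$, $\Sigma_\rho$, $\Sigma_{\rho\rho'}$ for projections of $\Sigma$. The CSP of a finite structure with a polymorphism satisfying~(i) is in P~\cite{Bulatov17,Zhuk20}. As singletons are subuniverses, these projections can be computed in polynomial time. A binary relation is \emph{linked} if the bipartite graph that it defines between its two projections is connected. Put
\[
U(\rho)=\{\rho'\in E\mid\Sigma_{\rho\rho'}\text{ is not linked}\}.
\]

\medskip\noindent\textbf{Algorithm 1.}\\
Input: an instance. Output: \emph{true} if it has a solution, and \emph{false} otherwise.
\begin{enumerate}
\item For each $C$, let $X_C$ contain the assignments that satisfy $C$, have entries in $\{1,\dots,|K||V|\}$ and colours in $\Lambda_C$, and are strict if $C\in E$.
\item Repeat the following round until it changes no $X_C$:
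\begin{enumerate}
\item Let each $\Lambda_C$ be the subuniverse generated by the colourings in $X_C$. Redefine $\Sigma$ accordingly. If $\Sigma=\emptyset$, return \emph{false}.
\item Delete from each $X_C$ the assignments whose colouring is not in $\Sigma_C$.
\item Delete an assignment from $X_C$ if its value at some variable does not occur at that variable in $X_{C'}$, for another constraint $C'$ containing it.
\item For each $\rho\in E$ and each colour $d$ occurring in $X_\rho$, call the algorithm on the current instance with $\rho$ restricted to colour $d$ and $E$ replaced by $U(\rho)$. If it returns \emph{false}, delete from $X_\rho$ the assignments of colour $d$.
\end{enumerate}
\item Return \emph{true}.
\end{enumerate}

The \emph{height} of an instance is $\max_{\rho\in E}|\Sigma_\rho|$, or $0$ if $E=\emptyset$.

\begin{lemma}\label{lem:time}
Recursive calls decrease the height, and Algorithm~1 runs in polynomial time.
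\end{lemma}

\begin{proof}
If $d$ is related to all of $\Sigma_{\rho'}$ in $\Sigma_{\rho\rho'}$, then this relation is linked. So fixing the colour of $\rho$ shrinks $\Sigma_{\rho'}$ for every $\rho'\in U(\rho)$. The recursion depth is thus at most $|A|$. The sets $X_C$ have polynomial size, so a call makes polynomially many rounds and recursive calls.\qed
\end{proof}

\begin{theorem}\label{thm:csp}
If a rank template $\PP$ is tame, then Algorithm~1 decides $\CSP(\PP)$ in polynomial time. Otherwise $\CSP(\PP)$ is NP-complete.
\end{theorem}

\begin{proof}
Correctness is proved in Appendix~\ref{app:correct}. The rest is Lemma~\ref{lem:time} and Theorem~\ref{thm:hard}.\qed
\end{proof}

\subsection{Consistency of an ABox w.r.t.\ a Fixed TBox}

\begin{theorem}\label{thm:cons}
The marking problem of every ranking scheme is in P or NP-complete. The same holds for consistency w.r.t.\ every alternation-free TBox. If $\mathrm P\neq\mathrm{NP}$, it is decidable from the scheme or the TBox which case holds.
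\end{theorem}

\begin{proof}
By Theorem~\ref{thm:scheme} it suffices to treat schemes, and we may assume $\mathrm P\ne\mathrm{NP}$. If the template of the scheme is tame, the problem is in P by Lemma~\ref{lem:reductions} and Theorem~\ref{thm:csp}. Otherwise it is NP-complete by Lemma~\ref{lem:reductions} and Theorem~\ref{thm:hard}. Tameness is decidable.\qed
\end{proof}

\subsection{Instance Checking}

Instance checking constrains a single individual. It can be easier than the consistency problem in which $\lnot\varphi$ may be asserted of many individuals, so it needs a further argument. The gluing step below is the usual one for CSPs with a marked element, cf.~\cite{BCLW14}.

\begin{theorem}
For every alternation-free TBox $\Gamma$ and formula $\varphi$, instance checking for $(\Gamma,\varphi,a)$ is in P or coNP-complete.
\end{theorem}

\begin{proof}
Build the scheme of $\Gamma$ from a system with a name $q_1$ for $\lnot\varphi$. Put $k=|K|$ and regard $a$ as a node of every ABox. A \emph{profile} $\xi$ consists of a label $\ell$, an option $(O,D,T)$ of $\ell$ with $q_1\in O$, and a bijection $\iota:K\to\{1,\dots,k\}$. Let $Y_\xi$ contain the ABoxes in which the label of $a$ is a subset of $\ell$ and which have a consistent marking such that:
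\begin{itemize}
\item $a$ has the option $(O,D,T)$;
\item every nonempty trace from $(a,q)$ to $(a,q')$ satisfies $\iota(q)>\iota(q')$.
\end{itemize}
By Theorem~\ref{thm:scheme}, the negative inputs of instance checking form the union $Y$ of the finitely many $Y_\xi$.

We show that $Y_\xi$ is equivalent to a marking problem with names $K\times\{0,\dots,k\}$. Take an old option $(O',D',T')$ and a map $z:O'\cup D'\to\{0,\dots,k\}$ with $z(q)\ge z(\sigma,q')$ for all $(q,(\sigma,q'))\in T'$. They give a new option of the same label. It offers $(q,j)$ for $q\in O'$ and $j\ge z(q)$. It demands $(\sigma,(q',z(\sigma,q')))$ for $(\sigma,q')\in D'$, and has all dependencies that project into $T'$. We also add a label $\star$ with a single option and no dependencies. Its offers and demands are formed in the same way from $(O,D)$, using
\[
z(q)=\iota(q),\qquad z(\sigma,q')=\min\bigl(\{k\}\cup\{\iota(q)-1\mid(q,(\sigma,q'))\in T\}\bigr).
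\]

Suppose the label of $a$ in $\mA$ is a subset of $\ell$. Then $\mA\in Y_\xi$ iff $\mA$, with $a$ relabelled $\star$, has a consistent new marking. Indeed, given an old marking and $b\neq a$, let $z_b(q)$ be the largest $\iota(q'')$ such that $(a,q'')$ is reachable from $(b,q)$, or $0$ if there is none. Define $z_b(\sigma,q')$ likewise, starting from all $(b',q')$ with $\sigma(b,b')$ and allowing empty traces. This gives a consistent new marking. Conversely, a consistent new marking projects to a locally consistent old one. A cycle avoiding $a$ would lift to an infinite new trace. Along old traces $z$ does not increase, and it strictly decreases on edges leaving $a$. This excludes the other cycles and gives the condition on $\iota$.

Since $\star$ has one option and no dependencies, merging all its nodes, or adding an isolated one, does not affect the new marking problem. So that problem and $Y_\xi$ reduce to each other. By Theorem~\ref{thm:cons}, $Y_\xi$ is in P or NP-complete.

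Discard profiles, without changing $Y$, until no $Y_\xi$ is contained in another. If all remaining $Y_\xi$ are in P, so is $Y$. Otherwise let $Y_\xi$ be NP-complete, and choose $\mathcal B_{\xi'}\in Y_\xi\setminus Y_{\xi'}$ for each other remaining $\xi'$. A union of ABoxes that share only $a$ belongs to the class of a profile iff each of them does, because traces can be cut at $a$. Hence $\mA\in Y_\xi$ iff the union of $\mA$ with all $\mathcal B_{\xi'}$, disjoint except for $a$, belongs to $Y$. So $Y$ is NP-complete.\qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that every instance query over a TBox of the alternation-free $\mu$-calculus has data complexity in P or is coNP-complete. For ABox consistency the boundary is given by a decidable condition. In the tractable cases the degree of the polynomial depends on the TBox and the query.

The proof does not cover alternating fixpoints or converse. With alternation, some cycles of traces are allowed, so strict and non-strict comparisons occur within one vector. With converse, one edge compares ranks in both directions, and polymorphisms need not be monotone. In both cases the passage to block operations is no longer available. We leave these extensions open.

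\appendix

\section{Block Polymorphisms and Hardness}\label{app:blocks}

\subsection{Leading Parts}

\begin{lemma}\label{lem:ramsey}
Let $f$ be a polymorphism of a dense restriction $\PP^\circ$, and let $H_0\subseteq\QQ$ be infinite. There are an infinite $H\subseteq H_0$ and a block polymorphism $f'$ of $\PP$ such that, for arguments with entries in $H$, the operations $f$ and $f'$ return the same colours and
\[
f'(\bar x)(q)<f'(\bar y)(q')\quad\text{implies}\quad f(\bar x)(q)<f(\bar y)(q').
\]
\end{lemma}

We call $f'$ a \emph{leading part} of $f$.

\begin{proof}
By Ramsey's theorem, choose $H$ so that the colours of $f(\bar x),f(\bar y)$ and all comparisons between their entries depend only on the colours and the joint order type of $\bar x,\bar y$. Copying these comparisons to all arguments of the same order type, we may assume $H=\QQ$. Either of two tuples with the same colours can be translated above the other. As $f$ preserves $\le$, the colour of $f(\bar x)$ therefore depends only on the colours $\bar d$ of $\bar x$.

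For an index $i=(\bar d,q)$ write $f_i(\bar x)=f(\bar x)(q)$. Put $i\prec j$ if $f_i(\bar x)<f_j(\bar y)$ for all $\bar x,\bar y$. If $i\not\prec j$, then $f_i(\bar x)>f_j(\bar y)$ whenever all entries of $\bar x$ exceed all entries of $\bar y$. To see this, place a witness of $i\not\prec j$ between them and use that $f$ preserves $<$. Hence $\not\prec$ is transitive, and there are numbers $\delta_i$ with $i\prec j$ iff $\delta_i<\delta_j$.

Let $\bar t$ denote a tuple of the appropriate colours with all entries $t$. Put
\[
\lambda_i(\bar x)=\sup\{t\mid f_i(\bar t)<f_i(\bar x)\}.
\]
This function is monotone, finite, and commutes with automorphisms of $(\QQ,<)$. So it returns an entry of $\bar x$. Suppose $\lambda_i(\bar y)\le t$, and $\bar x$ is at most $t$ at every position where $\bar y$ is. An automorphism moves the entries of $\bar x$ that are at most $t$ far down and the others just above $t$. The resulting tuple is at most $\bar y$, so $\lambda_i$ selects one of the former entries. Thus $\lambda_i(\bar x)\le t$. Whether $\lambda_i(\bar x)\le t$ is therefore a monotone function of the set of positions with entries at most $t$. This means that $\lambda_i$ is a lattice term.

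Let $f'$ be given by the $\delta_i$ and $\lambda_i$. If $\delta_i=\delta_j$ and $\lambda_i(\bar x)<t<t'<\lambda_j(\bar y)$, then
\[
f_i(\bar x)\le f_i(\bar t)<f_j(\bar t')<f_j(\bar y).
\]
This proves the stated implication. So $f'$ is $f$ followed by a non-decreasing map on entries. It therefore preserves $\le$ and maps tuples from the dense subset of $R_k$ into $R_k$. By continuity it preserves $R_k$.\qed
\end{proof}

\subsection{Arguments of Equal Colour}

In this subsection all arguments of an operation have one common colour $d\in A$, and $\approx$ refers only to such arguments, with one renumbering for all $d$. Write $e(x)(q)=(\kappa(d,q),\bar e(x)(q))$. For $a\in\QQ^d$, let $a^\sharp(q)=(\kappa(d,q),a(q))$. The minimality of $e$ is used through the following fact.

\begin{itemize}
\item[$(\dagger)$] If $v\in\mathcal H$ fixes all colours in $A$, then its blocks are given by $\kappa$, up to renumbering.
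\end{itemize}

Indeed, members of $\mathcal H$ permute $A$, so $e\approx v\circ v^{-1}$ has at least as many blocks as $v$. On the other hand, the blocks of $v\approx e\circ v$ refine those of $e$.

Apply $(\dagger)$ to $e\circ e$. On $a^\sharp$, the lattice term of $e$ at $q$ returns an entry from a block $h(\kappa(d,q))$ that depends only on $\kappa(d,q)$. Since $e\circ e$ and $e$ have the same lattice terms, $h\circ h=h$.

Call a block polymorphism $f$ \emph{reduced} if it preserves the common colour, $f\approx e\circ f\approx f\circ(e,\dots,e)$, and on $a_1^\sharp,\dots,a_n^\sharp$ its lattice term at $q$ returns an entry from block $h(\kappa(d,q))$. By $(\dagger)$, applied to $f(x,\dots,x)$, after renumbering we have
\[
f(a_1^\sharp,\dots,a_n^\sharp)=\hat f(a_1,\dots,a_n)^\sharp .
\]
Here coordinate $q$ of $\hat f$ is a lattice term in the coordinates of block $h(\kappa(d,q))$. Also $\hat e\circ\hat f=\hat f$ and $\hat e\circ\bar e=\bar e$. Every $s$ with $s\approx e\circ s\circ(e,\dots,e)$ and $s(x,\dots,x)\approx e(x)$ is reduced.

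The operations $e(x_i)$ are reduced, and we use them in place of variables. When composing reduced operations, we number the blocks of the inner ones alike. As $h\circ h=h$, the composite is reduced, and $f\mapsto\hat f$ respects composition.

For $j\in\NN$, let $x^{[j]}$ have the entries $(j,x(q))$. If $f$ is reduced, so is its \emph{shift} $f(x_1^{[j_1]},\dots,x_n^{[j_n]})$. Indeed, insert $e$ before the arguments of $f$. The entries of $e(x_i^{[j_i]})$ are $(\kappa(d,q),j_i,\bar e(x_i)(q))$. Their joint order is unchanged when $x_i$ is replaced by $e(x_i)$. At $q$, the operation $f$ selects one with first component $h(\kappa(d,q))$. For $x_i=a_i^\sharp$ this entry comes from block $h(h(\kappa(d,q)))=h(\kappa(d,q))$.

\begin{lemma}\label{lem:phi}
Let $f$ be reduced. Its lattice term at $(d,q)$, evaluated on constant vectors with values $t_1,\dots,t_n$, is a function $\phi^f_k(t_1,\dots,t_n)$ that depends only on $k=\kappa(d,q)$. Moreover $\phi^f_k=\phi^f_{h(k)}$, and $f\mapsto\phi_k^f$ respects composition.
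\end{lemma}

\begin{proof}
The value of the function at $(j_1,\dots,j_n)\in\NN^n$ is a component of the block of $f(x^{[j_1]},\dots,x^{[j_n]})(q)$. By $(\dagger)$ it depends only on $k$, and these values determine a lattice term. As $f\approx f\circ(e,\dots,e)$, the same function describes $\hat f$ on constant vectors. On vectors that are constant on each block, $\hat f$ therefore computes block $k$ by applying $\phi^f_k$ to the values on block $h(k)$. Now $\hat e\circ\hat f=\hat f$ gives $\phi^f_k=\phi^f_{h(k)}$, and the last claim follows.\qed
\end{proof}

In a tame template, vectors of one colour can be merged. This is the only consequence of condition~(ii) that Appendix~\ref{app:correct} needs.

\begin{lemma}\label{lem:merge}
Let $\PP$ be tame. For $d\in A$, one can assign a vector $\gamma(X)$ of colour $d$ to each nonempty finite $X\subseteq\QQ^d$, and call each lattice term $\tau$ over $d$ \emph{low} or \emph{high}, so that:
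\begin{enumerate}
\item[(a)] Applying $\gamma$ componentwise to a nonempty finite set of equally coloured tuples in one of $\le,R_1,\dots,R_l$ gives a tuple in that relation.
\item[(b)] $\tau(\gamma(X))=(k,\tau[X])$, where $k$ depends only on $d$ and $\tau$. For each $n$, the value $\tau[\{x_1,\dots,x_n\}]$ is a lattice term in the entries of $x_1,\dots,x_n$.
\item[(c)] If $\tau$ is low and every $y\in Y$ is at least some $x\in X$, then $\tau[X]\le\tau[Y]$. If $\tau$ is high, the same holds with both inequalities reversed.
\end{enumerate}
\end{lemma}

\begin{proof}
No $\phi_k^s$ is a projection. Such a lattice term becomes the minimum or the maximum of two variables when the others are suitably sent to $\pm\infty$. Shifting $s$ and identifying variables thus gives, for each $k$, a binary reduced $g$ with $\phi^g_k\in\{\min,\max\}$. The only other binary lattice terms are projections. Hence $g'(g(x,y),g(y,x))$ has this property at every block where $g$ or $g'$ has it. We obtain one $g$ that has it at all blocks. Composing with a power of $g(x,x)$, we may assume $g(x,x)\approx e(x)$.

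Call $k$ low if $\phi^g_k=\min$, and high otherwise. Let $\sqsubseteq$ be the order on $\QQ^d$ that is $\le$ on low blocks and $\ge$ on high blocks, with meet $\sqcap$. Since $k$ and $h(k)$ are of the same kind, every $\hat f$ preserves $\sqsubseteq$. Let $N_d$ be the set of fixed points of $\hat e$.

Consider $u(x)=g(x^{[0]},x^{[1]})$ and $a\in N_d$. On low blocks, $\hat u(a)$ equals $\hat g(a,b)$ for all sufficiently large $b$. On high blocks it equals $\hat g(b,a)$ for all sufficiently small $b$. Hence $a=\hat g(a,a)\sqsubseteq\hat u(a)$. Since $\hat u$ is monotone and has finite order on $N_d$, we get $\hat u(a)=a$. The same applies to $g(x^{[1]},x^{[0]})$. By monotonicity, $\hat g(a,b)\sqsubseteq a,b$ for all $a,b\in N_d$. For $m=\hat e(a\sqcap b)$ we then have
\[
m=\hat g(m,m)\sqsubseteq\hat g(a,b)=\hat e(\hat g(a,b))\sqsubseteq m .
\]
So $\hat g$ is the meet of $(N_d,\sqsubseteq)$.

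Put $\gamma(\{x_1,\dots,x_n\})=\bigl(\hat e(\bar e(x_1)\sqcap\dots\sqcap\bar e(x_n))\bigr)^\sharp$. This is obtained by applying $e$ and then $g$ repeatedly, which gives~(a). A lattice term $\tau$ reads $\gamma(X)$ in a fixed block $k$. Give $\tau$ the kind of $k$. Then (b) and (c) follow from the formula for $\gamma$.\qed
\end{proof}

\subsection{Hardness}

The structure $\PP^\circ$ is $\omega$-categorical. It is therefore homomorphically equivalent to a \emph{model-complete core} $\mathbb B$: a finite or $\omega$-categorical structure in which every endomorphism agrees with an automorphism on any given finite set~\cite{Bodirsky07}. By~\cite[Theorems~1.5 and~1.6]{BP20}, either $\CSP(\mathbb B)$ is NP-hard, or $\mathbb B$ has a polymorphism $s_{\mathbb B}$ and endomorphisms $\alpha,\beta$ with
\[
\alpha s_{\mathbb B}(x,y,x,z,y,z)=\beta s_{\mathbb B}(y,x,z,x,z,y).
\]

\begin{proof}[of Theorem~\ref{thm:hard}]
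We show that in the second case $\PP$ is tame. Take homomorphisms $\chi:\PP^\circ\to\mathbb B$ and $\iota:\mathbb B\to\PP^\circ$, and put $s_0=\iota\circ s_{\mathbb B}\circ(\chi,\dots,\chi)$. Let $s_0'$ be a leading part of $s_0$, valid on $H$. Let $v\in\mathcal H$ be the inverse of $e(s_0'(e(x),\dots,e(x)))$, and put $s=v\circ s_0'\circ(e,\dots,e)$. Then $s\approx e\circ s\circ(e,\dots,e)$ and $s(x,\dots,x)\approx e(x)$. Note that $v$ is an endomorphism of $\PP$, and hence of $\PP^\circ$.

Take finitely many triples $(x,y,z)$ of vectors. Move the entries of their $e$-images into $H$, preserving order. For each triple form
\[
a=v s_0(ex,ey,ex,ez,ey,ez),\qquad b=v s_0(ey,ex,ez,ex,ez,ey).
\]
These vectors have the colours computed by $s$, and they satisfy all strict inequalities between the entries computed by $s$. The lists $\bar a,\bar b$ are the images under $v\iota$ of lists $\bar a',\bar b'$ that lie in one orbit of $\mathrm{Aut}(\mathbb B)$. As $\chi v\iota$ is an endomorphism of $\mathbb B$, some automorphism $\omega$ maps $\chi(\bar a)$ to $\bar b'$. So the endomorphism $\varepsilon=v\iota\omega\chi$ of $\PP^\circ$ maps $\bar a$ to $\bar b$.

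\emph{Condition (i).} Take one triple for each triple of colours in $A$, and a triple $(x,x,x)$ for each colour in $A$. Let $\varepsilon^+,\varepsilon^-$ be leading parts of $\varepsilon$ for $H_0=\NN$ and $H_0=-\NN$. Every $x$ of colour $d\in A$ lies between constant vectors with values in the two homogeneous sets. Hence
\[
\underline{e\varepsilon^+}(d)\subseteq\col(e\varepsilon(x))\subseteq\underline{e\varepsilon^-}(d).
\]
Both outer maps permute $A$. Summing cardinalities over $d$ shows that they are the same permutation $\eta$. So $\col(b)=\eta(\col(a))$ for each triple. The triples $(x,x,x)$ show that $\eta$ is the identity, which proves~(i).

\emph{Condition (ii).} Suppose $\phi_k^s$ is the $i$-th projection. By Lemma~\ref{lem:phi} we may assume $h(k)=k$. Choose $d\in A$ and $q$ with $\kappa(d,q)=k$. The two argument lists above have different variables at position $i$. Give the variable from the first list the value $0^\sharp$, of colour $d$. Give the other two variables the value $w^\sharp$, where $w\in\QQ^d$ is $2$ on block $k$ and $0$ elsewhere. Then $\hat s$ returns $0$ everywhere on the first list, and returns $2$ at $q$ on the second. Also take the triple $(1^\sharp,1^\sharp,1^\sharp)$, whose resulting vector $m$ is fixed by $\varepsilon$. We have $a<m$, so $b=\varepsilon(a)<m$. But $b(q)>m(q)$, a contradiction.\qed
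\end{proof}

\section{Soundness and Completeness of Algorithm 1}\label{app:correct}

\subsection{Soundness}

\begin{lemma}[Soundness]
If an instance has a solution, the algorithm returns true.
\end{lemma}

\begin{proof}
Use induction on the height. Renumber the entries of a solution so that they lie in $\{1,\dots,|K||V|\}$. As long as all its restrictions belong to the sets $X_C$, its colouring is in $\Sigma$, and steps (b) and (c) delete none of them. It also solves each recursive instance in which $\rho$ is restricted to its own colour. So step (d) deletes none of them either.\qed
\end{proof}

For the converse, we again use induction on the height. In the rest of this appendix the algorithm has returned \emph{true}, its recursive calls have answered correctly, and $\Sigma$ has its final value. We must find a solution.

A \emph{family} gives each constraint $C$ a nonempty finite set $Y_C$ of satisfying assignments, such that the set $Y_v$ of values at a variable $v$ is the same for all constraints containing $v$. We use two properties of the final state.
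\begin{enumerate}
\item[(P1)] There is a family $X$, strict on $E$, in which the set of colourings of $X_C$ is exactly $\Sigma_C$ for every $C$.
\item[(P2)] For all $\rho\in E$ and $d\in\Sigma_\rho$, some weak solution has colour $d$ at $\rho$ and is strict on $U(\rho)$.
\end{enumerate}
Indeed, the final sets $X_C$ form a family whose colourings generate $\Sigma_C$. Replacing all $X_C$ by $s(X_C,\dots,X_C)$ preserves families and strictness. Doing this often enough gives (P1). Step (d) gives (P2) for the generating colours, and applying $s$ gives it for all colours.

\subsection{Generic Colourings}

A nonempty subuniverse $M$ of an algebra is \emph{absorbing} if some term takes its value in $M$ whenever at most one argument lies outside $M$. An operation of arity at least $2$ is \emph{cyclic} if it is invariant under rotating its arguments. Since $\mathbf A$ is idempotent and satisfies~(i), the following results of Barto and Kozik~\cite{BK12} apply to subalgebras of its finite powers.
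\begin{itemize}
\item $\mathbf A$ has a cyclic term of every prime arity greater than $|A|$.
\item Absorption is transitive. An absorbing subuniverse of a linked relation is linked.
\item A linked subdirect product of two algebras without proper absorbing subuniverses is their full product.
\end{itemize}

Fix a minimal absorbing subuniverse $M$ of $\Sigma$. Pad its absorbing term to a prime arity $r>|A|$, and apply a cyclic term to its $r$ rotations. The resulting term $F$ is cyclic and still witnesses absorption.

Let $\pi$ be a probability distribution on a finite subalgebra $Z$ of a power of $\mathbf A$. Its \emph{chain} moves from $w$ to $F(w,c_2,\dots,c_r)$, where $c_2,\dots,c_r$ are independent samples of $\pi$. We call $\pi$ \emph{stable} if:
\begin{itemize}
\item applying $F$ to $r$ independent samples of $\pi$ gives the law $\pi$;
\item from every $w\in Z$, the chain is outside $\supp\pi$ after $j$ steps with probability at most $r^{-j+o(j)}$.
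\end{itemize}
The support of such a distribution is closed under $F$.

\begin{lemma}\label{lem:stable}
Products of stable distributions are stable. Under a surjective homomorphism $Z\to Z'$, the stable distributions on $Z'$ are exactly the images of those on $Z$.
\end{lemma}

\begin{proof}
The claims about products and images follow from the definition. Let $\pi'$ be stable on $Z'$, and let $Z_0$ be the preimage of its support. Choose a distribution $\omega$ with support $Z_0$ and image $\pi'$. The distributions with image $\pi'$ form a compact convex set. By Brouwer's theorem, for each $0<\varepsilon<1$ it contains some
\[
\pi_\varepsilon=(1-\varepsilon)F(\pi_\varepsilon,\dots,\pi_\varepsilon)+\varepsilon\omega ,
\]
where $F$ is applied to independent samples. Let $\pi$ be a limit of the $\pi_\varepsilon$ along a sequence $\varepsilon\to0$. It has image $\pi'$ and satisfies the first condition.

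Let $Q$ be the transition matrix of the chain of $\pi$, restricted to $Z_0\setminus\supp\pi$. Count only the outcomes in which exactly one argument of $F$ is outside $\supp\pi$. As $F$ is cyclic, this gives $\pi_\varepsilon\ge(1-o(1))\,r\,\pi_\varepsilon Q$ on $Z_0\setminus\supp\pi$. Each $\pi_\varepsilon$ is positive there. Iterating, for every $r'<r$ the entries of $Q^j$ are $O(r'^{-j})$. This proves the second condition for $w\in Z_0$. For other $w$, stability of $\pi'$ gives the same tail bound for the time of entering $Z_0$. Summing over that time finishes the proof.\qed
\end{proof}

Let $G$ be the union of the supports of the stable distributions on $M$. Its members are the \emph{generic} colourings. Applying Lemma~\ref{lem:stable} with a one-element $Z'$ shows $G\ne\emptyset$. These distributions are also stable on $\Sigma$, since their chains enter $M$ in one step. We shall show that every generic colouring is the colouring of a solution.

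\begin{lemma}\label{lem:product}
If $\Sigma_{\rho\rho'}$ is linked and $c,c'\in G$, then some generic colouring agrees with $c$ at $\rho$ and with $c'$ at $\rho'$.
\end{lemma}

\begin{proof}
The projection $M_{\rho\rho'}$ absorbs $\Sigma_{\rho\rho'}$, so it is linked. Neither $M$ nor its projections have proper absorbing subuniverses. Hence $M_{\rho\rho'}=M_\rho\times M_{\rho'}$. Take stable distributions with $c$ and $c'$ in their supports. By Lemma~\ref{lem:stable}, the product of their respective marginals at $\rho$ and $\rho'$ lifts to a stable distribution on $M$.\qed
\end{proof}

\begin{lemma}\label{lem:constant}
Let $\pi$ be stable on $\Sigma$ and $c\in\supp\pi$. There is an expression built from cyclic terms, constants in $\supp\pi$ and at least one occurrence of a variable $y$, whose value is $c$ for every $y\in\Sigma$.
\end{lemma}

\begin{proof}
The maps given by such expressions are closed under composition and include all steps of the chain. The distribution $\pi$ is stationary for the chain, and any two states of its support have a common successor. So the chain is irreducible on $\supp\pi$. By stability, every $w\in\Sigma$ can therefore be mapped to every member of $\supp\pi$. It remains to identify any two given elements $w,w'$, since composing such maps then gives a constant map.

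Draw an arc from $g(w)$ to $g(w')$ for each of our maps $g$ that sends both into $\supp\pi$. Every $a\in\supp\pi$ has an outgoing arc: use steps of the chain to move both elements into the support, and then to move the first to $a$. So there is a cycle $a_1,\dots,a_m$, with $g_i(w)=a_i$ and $g_i(w')=a_{i+1}$, indices modulo $m$. For a cyclic term $t$ of arity at least $m$, the map $t(g_1(y),\dots,g_m(y),a_1,\dots,a_1)$ identifies $w$ and $w'$.\qed
\end{proof}

\subsection{Tracing Goals}

A \emph{goal} of $c\in\Sigma$ is $(\rho,\tau)$, where $\rho=(x,y)\in E$ and $\tau$ is a lattice term over $c(\rho)$. A weak solution $z$ with colouring $c$ \emph{meets} it if $\tau(z(x))<\tau(z(y))$. Thus $z$ is strict on $\rho$ iff it meets all goals on $\rho$. A set of goals is \emph{solvable} if one such weak solution meets them all.

Suppose that some generic colouring has an unsolvable set of goals. Call $(c,S)$ \emph{critical} if $c\in G$, the set $S$ of goals of $c$ is unsolvable, and $|S|$ is least among all such choices of $c$ and $S$. Then $S\neq\emptyset$. We derive a contradiction.

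A \emph{version} of a term $t$ of $\mathbf A$ is a block polymorphism with colour map $t$ on $A$ in which each block \emph{reads} one argument. This means that all lattice terms of that block use only entries of that argument. Every term has a version: build it from $s$ and replace each argument $x_i$ by $x_i^{[i]}$. Versions are preserved by composition and by permuting or identifying variables.

Let $c=t(c_1,\dots,c_n)$, let $f$ be a version of $t$, and let $(\rho,\tau)$ be a goal of $c$. On vectors of colours $c_1(\rho),\dots,c_n(\rho)$ we have $\tau(f(\bar x))=(k,\tau'(x_i))$ for some fixed $k,i,\tau'$. We say that $f$ \emph{sends} $(\rho,\tau)$ to the goal $(\rho,\tau')$ of the $i$-th argument. This depends only on the colours at $\rho$. If $t$ is cyclic and these colours are all equal, then by rotating $f$ we can send the goal to any argument we choose.

\begin{lemma}\label{lem:together}
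Let $(c,S)$ be critical, $c=t(c_1,\dots,c_n)$ with $c_i\in\Sigma$, and let $f$ be a version of $t$. For some $i$, the set $S_i$ of goals that $f$ sends from $S$ to $c_i$ is unsolvable. If this $c_i$ is generic, then all of $S$ is sent to the $i$-th argument and $(c_i,S_i)$ is critical.
\end{lemma}

\begin{proof}
If $z_i$ meets $S_i$ for every $i$, then $f(z_1,\dots,z_n)$ meets $S$. The second claim follows from the minimality of $|S|$.\qed
\end{proof}

Fix a stable $\pi$ and a pair $\rho$. Consider the finite digraph whose vertices are all $(d,\tau)$, where $d$ is a colour at $\rho$ of a member of $\supp\pi$. Draw an arc from $(F(d_1,\dots,d_r),\tau)$ to $(d_i,\tau')$ if all $d_j$ are such colours and some version of $F$ sends $\tau$ to $\tau'$ at the $i$-th argument. A goal $(\rho,\tau)$ of $c\in\supp\pi$ is \emph{recurrent} if $(c(\rho),\tau)$ lies in a strongly connected component without outgoing arcs.

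The \emph{random tree} of depth $j$ is the complete $r$-ary tree with independent samples of $\pi$ at the leaves and $F$ at the inner nodes. Every node has law $\pi$.

\begin{lemma}\label{lem:steer}
Let $\beta=(\rho,\tau)$ be a recurrent goal of $c\in\supp\pi$, and let $w\in\Sigma$ satisfy $w(\rho)=c(\rho)$. There are a term $t$ and $c_2,\dots,c_n\in\supp\pi$ with $t(w,c_2,\dots,c_n)=c$, such that some version of $t$ sends $\beta$ to the goal $\beta$ of $w$.
\end{lemma}

\begin{proof}
Let $d=c(\rho)$, and let $\mathcal C$ be the component of $(d,\tau)$. For each vertex of $\mathcal C$ fix a \emph{plan}: a finite $F$-tree, coloured by colours of the digraph, in which this vertex can be sent to $(d,\tau)$ at each of two different leaves. To build one, give all children of the root the colour of the root. The goal can then be sent to either of two children, and below each we follow a path in $\mathcal C$ to $(d,\tau)$. Let $L$ bound the depths of the plans.

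Take the random tree of depth $jL$, conditioned on its root having colour $d$ at $\rho$. We keep a set of incomparable nodes, each with a vertex of $\mathcal C$ to which $\beta$ can be sent there. Initially it contains the root. In a round we reveal, below each of these nodes, the colours at $\rho$ on the shape of its plan. They agree with the plan with probability at least some fixed $\theta>0$, independently for different nodes. In that case we replace the node by the two leaves of the plan, and call them \emph{hits}. Otherwise we replace it by one leaf of the shape to which its goal can be sent. The set never shrinks. Hence the number of hits in round $j$ has expectation at least $\theta(1+\theta)^{j-1}$, and tends to infinity in probability.

Call a node \emph{fragile} if replacing its value by $w$ moves the root outside $\supp\pi$. By stability, the expected number of fragile nodes is at most a constant times
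\[
\sum_{i\le jL}r^i\,r^{-i+o(i)}=2^{o(j)} .
\]
So for large $j$ some outcome has a hit that is not fragile. Replace its value by $w$ and regard the siblings along its path as constants. No colour at $\rho$ changes. This proves the lemma with $c$ replaced by some $c'\in\supp\pi$ with $c'(\rho)=d$.

Now consider the unmodified tree. Given all revealed colours, the values at the hits of round $j$ are independent and have law $\pi$ conditioned on colour $d$ at $\rho$. With probability tending to $1$, one of them is $c'$. The root is $c$ with probability at least $\pi(c)$. So both happen in some outcome. Substitute the expression already found for $c'$ at that hit.\qed
\end{proof}

\begin{lemma}\label{lem:feed}
Let $(c,S)$ be critical.
\begin{enumerate}
\item[(a)] There are pairs $\rho,\rho'$ occurring in $S$, possibly equal, with $\Sigma_{\rho\rho'}$ linked.
\item[(b)] There are a term $t$ and $c_1,\dots,c_n\in G$ with $t(w,c_1,\dots,c_n)=c$ for all $w\in\Sigma$. Moreover, for some $w=w_0$, a version of $t$ sends all of $S$ to the argument $w$.
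\end{enumerate}
\end{lemma}

\begin{proof}
Take a stable $\pi$ on $M$ with $c\in\supp\pi$, and a goal $\beta\in S$ on a pair $\rho$. Choose a uniformly random version of $F$ at each node of the random tree. Conditioned on the root having colour $c(\rho)$ at $\rho$, the descent of $\beta$ is a Markov chain in which every arc of the digraph has positive probability. It ends at a recurrent goal with probability tending to $1$ as the depth grows. This therefore happens in some outcome with root $c$. By Lemma~\ref{lem:together}, all of $S$ follows $\beta$ to its leaf and is critical there. It suffices to prove the lemma at that leaf. So assume that $\beta$ is recurrent.

(a) Suppose that all pairs of $S$ lie in $U(\rho)$. Let $w$ be the colouring of a weak solution given by (P2) for $c(\rho)$, and apply Lemma~\ref{lem:steer}. The goals sent to $w$ are solvable. By Lemma~\ref{lem:together}, all of $S$ is then sent to one of the other arguments. But $\beta$ is sent to $w$. So some pair $\rho'$ of $S$ has $\Sigma_{\rho\rho'}$ linked.

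(b) Take the expression of Lemma~\ref{lem:constant} and treat its leaves as separate arguments. First put $c$ at all $y$-leaves. By Lemma~\ref{lem:product}, replace the value at each leaf by a generic colouring with the same colour at $\rho$ and with colour $c(\rho')$ at $\rho'$. The new value $c'$ of the expression has $c'(\rho)=c(\rho)$. Apply Lemma~\ref{lem:steer} with $w=c'$, and substitute the modified expression for $c'$.

All leaves of the resulting term are generic. Whichever version we choose for the substituted expression, Lemma~\ref{lem:together} shows that all goals of $S$ follow $\beta$ to one leaf. In particular a goal on $\rho'$ enters that expression. There all colours at $\rho'$ are equal and all operations are cyclic. So we can choose a version that sends this goal to a $y$-leaf. It must send $\beta$ to the same leaf.

The route of $\beta$ depends only on the colours at $\rho$, which we did not change. So this version also sends $\beta$ to that $y$-leaf in the original expression with $y=c$. By Lemma~\ref{lem:together} it sends all of $S$ there. Identifying the $y$-leaves gives the required term and version.\qed
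\end{proof}

\subsection{Completeness}

Fix a critical $(c,S)$, and use Lemma~\ref{lem:merge}. For $S'\subseteq S$, let $S'_1$ arise by replacing each $\tau$ with the lattice term $x\mapsto\tau[\{x\}]$. If $z$ meets $S_1$, then $v\mapsto\gamma(\{z(v)\})$ meets $S$. So $(c,S_1)$ is critical too.

The goals of $S$ are all low or all high. Otherwise both the low part $S'$ and the high part $S''$ are smaller than $S$. Take weak solutions $z',z''$ meeting $S'_1,S''_1$, with all entries of $z'$ below those of $z''$. By Lemma~\ref{lem:merge}(c), the weak solution $v\mapsto\gamma(\{z'(v),z''(v)\})$ would meet $S$.

We assume that all goals are low. The high case is the same with the order of entries reversed and the two ends of each pair exchanged.

Let $Y$ be a family all of whose assignments are coloured by $c$. For $\alpha=((x,y),\tau)\in S$, put $\alpha^-=\tau[Y_x]$ and $\alpha^+=\tau[Y_y]$. Every member of $Y_y$ is at least some member of $Y_x$, so $\alpha^-\le\alpha^+$. The next lemma says that no family can meet the lowest goals of $S$. Its proof is a counterpart of the free-set argument of~\cite{BK10}.

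\begin{lemma}\label{lem:stuck}
For every such family, $\min_{\alpha\in S}\alpha^-=\min_{\alpha\in S}\alpha^+$.
\end{lemma}

\begin{proof}
Otherwise choose an open interval $J$ between these numbers that contains no entry of $Y$. Let $\alpha=((x,y),\tau)\in S$, and let $u$ be a vector of colour $c(y)$ with entries in $J$. The value $\tau'(u)=\tau[Y_y\cup\{u\}]$ is at most $\tau[\{u\}]\in J$. Whether it lies below $J$ depends only on which entries lie below $J$. This is unchanged if $u$ is moved up above all of $Y_y$, where the value becomes $\alpha^+$. Hence $\tau'(u)\in J$, and on such vectors $\tau'$ is a lattice term in $u$.

Form the goals $((x,y),\tau')$ for those $\alpha$ with $\alpha^-$ above $J$. There are fewer than $|S|$ of them. So a weak solution $z'$ with colouring $c$ meets them, and we may take its entries in $J$. By Lemma~\ref{lem:merge}(a), $z(v)=\gamma(Y_v\cup\{z'(v)\})$ is a weak solution.

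If $\alpha^-$ is below $J$, then so is $\tau[Y_x\cup\{z'(x)\}]$, while $\tau'(z'(y))\in J$. If $\alpha^-$ is above $J$, then
\[
\tau[Y_x\cup\{z'(x)\}]\le\tau'(z'(x))<\tau'(z'(y))=\tau[Y_y\cup\{z'(y)\}].
\]
In both cases $z$ meets $\alpha$. So $S$ is solvable, a contradiction.\qed
\end{proof}

\begin{lemma}[Completeness]
If the algorithm returns true, then every generic colouring is the colouring of a solution.
\end{lemma}

\begin{proof}
Otherwise take $(c,S)$ as above. Apply Lemma~\ref{lem:feed} to $(c,S_1)$, obtaining $t,c_1,\dots,c_n,w_0$ and a version $p$. For a pair $\rho$ and $w\in\Sigma$, let $b_\rho(w)$ be the vector of blocks of $p$ at the colours $w(\rho),c_1(\rho),\dots,c_n(\rho)$. It has colour $c(\rho)$. Put $m=|\Sigma|$. For $\alpha=(\rho,\tau)\in S$ and $\bar w\in\Sigma^m$, define
\[
B_\alpha(\bar w)=\tau[\{b_\rho(w_1),\dots,b_\rho(w_m)\}].
\]
This is a block of $p$, and it depends only on the colours of $\bar w$ at $\rho$. Let $B$ be its least value over all $\alpha$ and $\bar w$. By Lemma~\ref{lem:merge}(c), this value is attained when $\bar w$ enumerates $\Sigma$.

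\emph{Case 1: block $B$ reads the first argument of $p$.} Take weak solutions $z_i$ with colourings $c_i$. From the family $X$ in (P1), form
\[
Y_C=\{p(g,z_1|_{V_C},\dots,z_n|_{V_C})\mid g\in X_C\}.
\]
This is a family. It is coloured by $c$, because $t(w,c_1,\dots,c_n)=c$ for all $w\in\Sigma$. Every colour of $\Sigma_\rho$ occurs in $X_\rho$. So $\alpha^-$ and $\alpha^+$ lie in block $B_\alpha(\bar w)$, where $\bar w$ enumerates $\Sigma$. If this block is $B$, they are given by one lattice term, applied to the lower and to the upper ends of the assignments in $X_\rho$. These assignments are strict, so $\alpha^-<\alpha^+$. All other goals lie in higher blocks. This contradicts Lemma~\ref{lem:stuck}.

\emph{Case 2: block $B$ reads the argument with colouring $c_i$.} We claim that, for each $\bar w$, the equality $B_\alpha(\bar w)=B$ holds for all $\alpha\in S$ or for none. Take weak solutions $g_j$ with colourings $w_j$ and $z_l$ with colourings $c_l$. Consider the family formed by the weak solutions $p(g_j,z_1,\dots,z_n)$, for $j\le m$. If $B_\alpha(\bar w)=B$ for $\alpha=((x,y),\tau)$, then
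\[
\alpha^-=(B,\tau'(z_i(x))),\qquad\alpha^+=(B,\tau'(z_i(y))),
\]
for a lattice term $\tau'$ that does not depend on the chosen weak solutions. Suppose this concerns some goals of $S$ but not all. Since $c_i$ is generic and $|S|$ is minimal, we can choose $z_i$ to meet all the resulting goals $((x,y),\tau')$. This contradicts Lemma~\ref{lem:stuck} and proves the claim.

Let $W$ be the nonempty set of those $\bar w$ for which the equality holds. For every pair occurring in $S$, membership in $W$ is determined by the colours of $\bar w$ at that pair. Take $\rho,\rho'$ from Lemma~\ref{lem:feed}(a). As $\Sigma_{\rho\rho'}$ is linked, any two members of $\Sigma$ are joined by a sequence in which neighbours agree at $\rho$ or at $\rho'$. Changing one component of $\bar w$ at a time gives $W=\Sigma^m$.

In particular $B_\alpha(w_0,\dots,w_0)=B$. But at $w_0$ the version $p$ sends all of $S_1$ to its first argument, so this block reads the first argument. This contradiction completes the proof.\qed
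\end{proof}

\end{document}
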